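# Lower bounds for the Iri–Imai method with exact line searches

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sturm and Zhang showed that the Iri–Imai method with exponent $n+l$, $l\ge2$, gains $L$ bits of accuracy on a linear program with $n$ constraints in $O((n+l)L)$ iterations. We prove a matching lower bound when $l$ is polynomially bounded in $n$ and $L$ lies between an absolute constant and $n$. It holds with exact line searches, a known optimal value, and the analytic center as starting point. In the larger range $\ln l\le n^{o(1)}$ we obtain $(n+l)^{1-o(1)}L$ iterations. On our programs, the primal–dual variant of Sturm and Zhang takes $\Theta(\sqrt n(L+\ln n))$ iterations from a suitably loose bound on the optimal value, but $\Omega(nL)$ from the optimal value itself. The programs have real data, and $L$ measures accuracy, not input length.

**Key words:** Linear programming, Iri–Imai method, exact line search, lower bound.

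## 1 Introduction

The method of Iri and Imai [9] applies Newton's method, with line searches, to a multiplicative form of Karmarkar's potential function. Its one parameter is the exponent $q=n+l$. Iri [8] obtained an $O(nL)$ iteration bound for $l$ proportional to $n$. Sturm and Zhang [12] proved $O(qL)$ for every $l\ge2$, and gave a primal–dual variant with an $O(\sqrt nL)$ bound. Their analysis credits each line search only with the progress of one short step. This leaves open whether the original method is really slower than the variant, and whether a large exponent really costs anything.

The closest earlier lower bound known to us is Powell's [11]. He showed that Karmarkar's algorithm can take about $n/20$ iterations on an example in which the iterates pass the constraints one after another. Anstreicher [3] had earlier given a logarithmic bound. Todd and Ye [13] proved an $\Omega(n^{1/3})$ bound for long-step primal–dual methods, and Bertsimas and Luo [5] proved bounds of order $\sqrt n$ for certain potential reduction algorithms. These results concern other search directions. The bounds of Deza, Nematollahi and Terlaky [7] and of Allamigeon et al. [1, 2] require the iterates to stay near a central path, which the Iri–Imai method does not enforce. We know of no earlier lower bound for this method that is linear in $n$ or in $l$.

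We show that, for an absolute constant $K$ and $K\le L\le n$, the worst-case number of iterations needed to gain $L$ bits from the analytic center is at least
$$\frac{qL}{(Kr)^{18r}},\qquad r=\left\lceil\frac{2\ln q}{\ln n}\right\rceil .$$
For polynomially bounded $l$, this matches the upper bound in $n$, $l$ and $L$ simultaneously.

Since the number of iterations can far exceed $n$, constraints must be used many times. We make the iterates run a counter. Each digit has its own group of constraints, and the digits communicate through the line search. One digit, the *speaker*, forces the step length to take one of two values. The others, the *listeners*, change state according to that value. Counters are familiar from lower bounds for pivoting rules, see for instance [4]. Choosing the iterates first and fitting a problem to them is also an established device [6, 10].

Section 2 contains a test for consecutive iterates and three building blocks. Section 3 shows how to fit constraints to a prescribed system of moves. The counter is built in Section 4. Section 5 treats the primal–dual variant, and Section 6 lists what remains open.

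**List of symbols:**

| Symbol | Meaning |
|---|---|
| $s_i,\ g$ | slacks and optimality gap |
| $\phi,\ \Phi$ | potential function and Iri–Imai function |
| $\mathcal N(n,l,L)$ | worst-case number of iterations |
| $\sigma,\ \gamma$ | slacks and gap belonging to one digit |
| $\tau,\ \Lambda$ | length of a move and its line search term |
| $B,\ r,\ \pi$ | base of the counter, index of its top digit, current speaker |
| $\mathbf 1$ | all-one vector |
| $X\lesssim Y,\ X\asymp Y$ | $X=O(Y)$, $X=\Theta(Y)$ |

## 2 Preliminaries

Consider
$$(D)\qquad \max\{b^Tx: A^Tx\le c\}$$
with $n$ constraints and $b\ne0$. We assume that the feasible region is bounded and contains a point at which all slacks $s_i(x)=c_i-a_i^Tx$ are positive. Let $z^*$ be the optimal value and $g(x)=z^*-b^Tx$. For $q=n+l$ with $l\ge2$, put
$$\phi(x)=q\ln g(x)-\sum_{i=1}^n\ln s_i(x),\qquad \Phi=\exp\phi .$$
An iteration of the Iri–Imai method minimizes $\phi$ along the direction $-\nabla^2\Phi^{-1}\nabla\Phi$.

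We start at the analytic center $x^0$, the minimizer of $-\sum\ln s_i$. Let $\mathcal N(n,l,L)$ be the largest number of iterations, over all such programs, needed to reach $g\le2^{-L}g(x^0)$.

**Lemma 1** *The matrix $\nabla^2\Phi$ is positive definite at interior points, and each iteration lowers $\phi$ by at least $0.035$. Consequently $\mathcal N(n,l,L)\le\lceil20qL\rceil$.*

**Proof:** The first sentence follows from Lemmas 3, 7 and 8 of [12]. The second follows because $q\ln(g(x)/g(x^0))\le\phi(x)-\phi(x^0)$. □

**Lemma 2 (Consecutive iterates)** *Let $x\ne x'$ be interior points, $R_i=s_i(x')/s_i(x)$ and $\rho=g(x')/g(x)$. Suppose that, for some real $\theta$,*
$$\sum_i(\theta-R_i)\frac{s_i(\cdot)}{s_i(x)}-q(\theta-\rho)\frac{g(\cdot)}{g(x)}\quad\text{is a constant function,}\tag{1}$$
*and that*
$$\sum_i(1/R_i-1)=q(1/\rho-1).\tag{2}$$
*Then $x'$ is the iterate that follows $x$.*

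**Proof:** Differentiating (1) gives $\nabla^2\phi(x)(x'-x)=(1-\theta)\nabla\phi(x)$. Since $\nabla^2\Phi/\Phi=\nabla^2\phi+\nabla\phi\nabla\phi^T$ is nonsingular, $x'-x$ is a nonzero multiple of the Newton direction of $\Phi$. Equation (2) says that $\nabla\phi(x')^T(x'-x)=0$. By strict convexity, $x'$ is the unique minimizer of $\Phi$ on the Newton line. □

We next describe the constraints that are nearly binding at a given stage. Put $t_0=2$, $t_1=3$ and
$$\Omega=\{(v,u_0,u_1):v>-1/3,\ u_0>0,\ u_1>0\}.$$
A triple represents a slack that starts at 1, moves with velocity $v$ for time $t_e$, and then leaves with velocity $u_e$. Here $e\in\{0,1\}$. Define
$$\alpha_e=1+t_ev,\qquad\lambda^o=1-v,\qquad\lambda^e=\frac1{\alpha_e}-\frac{u_e}{\alpha_e^2}.$$
The *moments* are the fourteen functions
$$\lambda^xv,\ \lambda^xu_0,\ \lambda^xu_1\quad(x=o,0,1);\qquad v^2;\qquad u_e^2/\alpha_e^2,\ v/\alpha_e\quad(e=0,1).\tag{3}$$

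For a list of $M$ triples, $\sum$ denotes summation over the list. Put $V_o=\sum v^2$ and $V_e=\sum u_e^2/\alpha_e^2$. The list is *regular* if:

- **(R1)** the map $\Omega^M\to\mathbb R^{14}$ given by the moment sums has a surjective derivative at the list;
- **(R2)** the convex hull of the vectors $(\lambda^o,\lambda^0,\lambda^1)$ contains $-\mathbf 1$ and $\frac54\mathbf 1$ in its interior.

A *pattern* with exit set $\mathcal E\subseteq\{0,1\}$ is a regular list, together with numbers $f_o$ and $f_e$, such that
$$\sum\lambda^xv=f_o,\qquad\sum\lambda^xu_e=f_e\qquad(x\in\{o\}\cup\mathcal E,\ e\in\mathcal E).$$

**Lemma 3** *There is a listener pattern, with $\mathcal E=\{0,1\}$ and $f_0=f_1=0$. For each $e$ there is a speaker pattern, with $\mathcal E=\{e\}$, $f_e<0$ and $\sum v/\alpha_e=f_o$. The two speaker patterns can be chosen with the same $V_o$.*

**Proof:** *A regular list.* The moments and the constant 1 are linearly independent on $\Omega$. Indeed, in a vanishing combination:

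- the coefficient of $u_0u_1$ eliminates $\lambda^0u_1$ and $\lambda^1u_0$;
- the coefficient of $u_e$ then eliminates $\lambda^ou_e$, $\lambda^ev$ and $\lambda^eu_e$;
- the coefficient of $u_e^2$ then eliminates $u_e^2/\alpha_e^2$.

The remaining functions $1,v^2,v-v^2,v/\alpha_0,v/\alpha_1$ are independent. Hence the partial derivatives of the moment vector at finitely many rational points span $\mathbb R^{14}$.

The image of $(\lambda^o,\lambda^0,\lambda^1)$ is open. It contains $\frac54\mathbf 1$, attained with $v=-1/4$, and $-\mathbf 1$, attained with $v=2$. So a rational regular list $\mathcal L$ exists. Every list containing it is regular.

*The speakers.* Fix $e$. We claim that the values of
$$\big((\lambda^e-\lambda^o)v,\ \ u_ev/\alpha_e^2,\ \ \lambda^ou_e,\ \ \lambda^eu_e\big)\tag{4}$$
positively span $\mathbb R^4$. Suppose that a combination with coefficients $y_1,\dots,y_4$ is nonnegative on $\Omega$. As $u_e\to0$ it tends to $y_1v^2(1-t_e+t_ev)/\alpha_e$, which changes sign unless $y_1=0$. Letting $u_e\to\infty$ gives $y_4\le0$. Dividing by $u_e$ and letting $u_e\to0$ gives
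$$y_2v/\alpha_e^2+y_3(1-v)+y_4/\alpha_e\ge0 .$$
Now $v\to\infty$ gives $y_3\le0$, and $v=0$ gives $y_3=y_4=0$. Then $y_2=0$ as well, which proves the claim.

The values at rational points also positively span $\mathbb R^4$. We can therefore add rational triples with positive rational weights to $\mathcal L$ so that (4) sums to $(0,0,-1,-1)$. Clearing denominators gives a speaker pattern, because $v/\alpha_e-\lambda^ev=u_ev/\alpha_e^2$. The two values of $V_o$ are positive rationals, and repeating the lists makes them equal.

*The listener.* By the same reasoning, it suffices to show that
$$\sum_ey_e(\lambda^e-\lambda^o)v+\sum_{x,e}y_{xe}\lambda^xu_e\ge0\quad\text{on }\Omega$$
forces all eight coefficients to vanish.

Let $u_0\to0$, put $u_1=R\alpha_1$, and let $v\to-1/3$. The left side is $y_1(R-1)/(3\alpha_1)+O(1)$. Since $R>0$ is arbitrary, $y_1=0$. Letting $u_0,u_1\to0$ then gives $y_0=0$, as above.

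The parts of degree one and two in $(u_0,u_1)$ must now each be nonnegative:
$$y_{oe}(1-v)+\frac{y_{0e}}{\alpha_0}+\frac{y_{1e}}{\alpha_1}\ge0\quad(e=0,1),$$
$$\frac{y_{00}u_0^2}{\alpha_0^2}+\frac{y_{11}u_1^2}{\alpha_1^2}+\Big(\frac{y_{01}}{\alpha_0^2}+\frac{y_{10}}{\alpha_1^2}\Big)u_0u_1\le0 .$$
The second inequality gives $y_{00},y_{11}\le0$. The first gives $y_{oe}\le0$ as $v\to\infty$, and $y_{1e}\ge0$ as $v\to-1/3$. Thus $y_{11}=0$, and $v=1$ gives $y_{01}\ge0$. Letting $u_1\to\infty$ in the second inequality yields $y_{01}=y_{10}=0$. Finally, $v=0$ in the first yields $y_{o0}=y_{00}=y_{o1}=0$. □

These three patterns are fixed from now on. All numbers attached to them are absolute constants.

## 3 Prescribing the Newton directions

One digit of the counter will be described by a *track*, which has the following ingredients.

**Sites.** There is a finite set of sites with a metric $d$. Every site $j$ has an *entry* point, also written $j$.

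- An *active* site carries one of the three patterns, of length $M_j$, and an integer weight $w_j\ge1$. It has one or two *exit* points $j^e$, with $e$ in the exit set of its pattern. We put $n_j=w_jM_j$. Its points are called active. They have the labels $o$ (entry) and $e$ (exit), so $f_x,V_x,\lambda^x$ make sense for an active point $x$.
- A *passive* site has no exits and carries an integer $n_j\ge0$.

We distinguish a passive site $\omega$ with $n_\omega=0$, and an active site $j_1$.

**Moves.** For each exit $j^e$ there is a *short move* $j\to j^e$, and one *long move* from $j^e$ to the entry of another site. Each of these moves has a length $\tau>0$. There is also the *initial move* $\omega\to j_1$.

A function $F$ on the points is *admissible* if, for each active $x$, the quotient $F'(x)=(F(x')-F(x))/\tau$ is the same for all moves $x\to x'$. This is a linear condition, and it only concerns sites with two exits. We write $\dot F=F'/F$.

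**Data.** We are given:

- an admissible function $\gamma\ge0$, positive at $\omega$ and at active points;
- a number $Q_x$ for each active point, and a number $\Lambda$ for each move;
- a position $\zeta_j\in\mathbb R^2$ for each site, and a scale $\eta>0$;
- an integer $m\ge1$ and numbers $N,U>0$.

Put
$$\mu_j=w_j\gamma(j)/q,\qquad\chi(i,j)=|\zeta_i-\zeta_j|,\qquad D=d+\eta\chi^2,\qquad H=\gamma(\omega)-\gamma(j_1).$$
Functions of sites are also regarded as functions of points. We write $\|F\|$ for the Lipschitz constant of $F$, where two points of the same site $j$ count as being at distance $\mu_j$.

We impose the following conditions, in which $j$ is any active site and $\delta$ is small.

**(H1)** $\|\gamma\|\lesssim1$, $\|\zeta\|\lesssim1/\eta$, $\mu_j\le\eta$ and $w_j/q=O(\delta)$. Also $\mu_j=O(\delta)d(j,k)$ for $k\ne j$.

**(H2)** At each point $x$ of $j$, we have $Q_x/q=1+O(\delta)$ and $q\dot\gamma(x)/w_j=f_x+O(\delta)$. The short move to $j^e$ has $\tau=t_e+O(\delta)$ and $\Lambda/w_j=-t_e\sum v/\alpha_e+O(\delta)$.

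**(H3)** A long move from site $j$ to site $k$ has $d(j,k)\asymp\tau\mu_j$. A long or initial move $y\to j$ has
$$\Lambda\asymp q\,d(j,y)/\gamma(j),\qquad-\Lambda\le q\big(\gamma(y)/\gamma(j)-1\big)\le\tfrac54\Lambda .$$
Sites joined by a move have $\chi\le1$. If two different moves join $j$, in either direction, to other sites $k$ and $k'$, then $d(k,k')\gtrsim d(j,k)+d(j,k')$.

**(H4)** With $d,\chi,D$ evaluated at $(i,j)$,
$$\sum_{i\ne j}n_i\Big(\frac1D+\frac{\chi d}{D^2}\Big)+\Big|\sum_{i\ne j}n_i\frac{\zeta_j-\zeta_i}{D}\Big|=\frac{O(\delta)}{\mu_j}.$$

**(H5)** $\zeta_\omega=\zeta_{j_1}$. For $i,k\ne\omega$, we have $d(\omega,k)\asymp H$, $D(i,k)=O(\delta)H$ and $\chi(i,k)\le m$. Moreover,
$$\sum_kn_k=O(\delta)m,\quad m\mu_j=O(\delta)H,\quad\frac{NH}{\gamma(\omega)}=O(\delta)m,\quad\frac{UH}{\gamma(\omega)}=(5+O(\delta))m^2 .$$

We seek $\nu=\sum_kn_k+6m+2$ admissible functions $\sigma$ with three properties. First, for every point $x$ of an active site $j$ and every point $y$,
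$$\sum_\sigma(1-\dot\sigma(x))\frac{\sigma(y)}{\sigma(x)}=Q_x(1-\dot\gamma(x))\frac{\gamma(y)}{\gamma(x)}-(Q_x-\nu+w_jV_x).\tag{5}$$
Second, for every move $y\to x$ with $x$ active,
$$\sum_\sigma\big(\sigma(y)/\sigma(x)-1\big)=\Lambda.\tag{6}$$
Third, with $\bar\gamma=1-\gamma/\gamma(\omega)$, for every point $y$,
$$\sum_\sigma\frac{\sigma(y)}{\sigma(\omega)}=\nu+N\bar\gamma(y),\qquad\sum_\sigma\frac{\sigma(j_1)\sigma(y)}{\sigma(\omega)^2}=\nu+N\bar\gamma(j_1)+U\bar\gamma(y).\tag{7}$$
These will provide the Newton directions, the line searches, and the start at the analytic center, respectively.

We use a fixed point argument. Site $i$ will *own* $n_i$ of the functions. A passive site owns $n_i$ copies of $D(i,\cdot)$. An active site owns $w_i$ copies each of $M_i$ functions
$$\sigma=S+Z\eta\,\chi(i,\cdot)^2,$$
where $S$ is admissible, $Z$ is a number, and
$$\|S\|\le C_0,\qquad\frac1{C_0}\le Z\le C_0,\qquad\frac{\mu_i}{C_0}\le\sigma\le C_0\mu_i\ \text{ on site }i,\qquad\sigma\ge\frac{D(i,\cdot)}{C_0}\ \text{ elsewhere.}\tag{8}$$
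A choice of all the pairs $(S,Z)$ is a *candidate*. Candidates form a compact convex set. It is nonempty for $C_0\ge1$, since we may take $S=\mu_i+d(i,\cdot)$ and $Z=1$.

The constant $C_0$ is chosen in Lemma 6, and $\delta$ is taken small after that. The constants in Lemmas 4 and 5 may depend on $C_0$.

**Lemma 4 (The center)** *Each candidate can be completed by $6m+2$ positive admissible auxiliary functions, depending continuously on it, so that (7) holds. They satisfy $\sum_{\rm aux}\|\sigma\|/\sigma(x)\lesssim m/H$ for $x\ne\omega$.*

**Proof:** Let $6m$ of the functions equal 1 at $\omega$ and $1/2$ elsewhere. Each has Lipschitz constant $O(1/H)$. The last two, $\xi_1$ and $\xi_2$, will equal 1 at $\omega$. Moving all known terms of (7) to the right gives
$$\xi_1+\xi_2=F_1,\qquad\xi_1(j_1)\xi_1+\xi_2(j_1)\xi_2=F_2 .$$
By (8) and (H5), an owned function has $\sigma(\omega)\gtrsim H$, $\sigma\lesssim H$ and $\|\sigma\|\lesssim m$. There are $O(\delta)m$ such functions. Hence $\|F_1\|+\|F_2\|\lesssim m^2/H$, and away from $\omega$,
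$$F_1=(3+O(\delta))m,\qquad F_2=(5+O(\delta))m^2 .$$

At $j_1$, take the solution with $\xi_1=(1+O(\delta))m$ and $\xi_2=(2+O(\delta))m$. The system is then linear and nonsingular. Its solution satisfies these same estimates at every point other than $\omega$, and $\|\xi_1\|+\|\xi_2\|\lesssim m^2/H$. Finally, $F_1(\omega)=2$ and $F_2(\omega)=F_1(j_1)$, so indeed $\xi_1(\omega)=\xi_2(\omega)=1$. □

For an active site $j$, call a function *outer* if $j$ does not own it. This includes the auxiliary functions.

**Lemma 5 (Influence of the outer functions)** *Let $x$ be a point of an active site $j$. Then $\sum_{\rm outer}\dot\sigma(x)^2=O(\delta)$. Further, let*
$$F=\sum_{\rm outer}c_\sigma\,\sigma/\sigma(x),$$
*where either all $c_\sigma=1$ or all $c_\sigma=1-\dot\sigma(x)$. Then*
$$F-F(j)=E+Z_F\,\eta\chi(j,\cdot)^2\qquad\text{with}\qquad\|E\|+|Z_F|=O(\delta)/\mu_j .$$

**Proof:** A move out of $x$ covers a distance $O(\tau\mu_j)$, so $|\dot\sigma(x)|\lesssim\mu_j\|\sigma\|/\sigma(x)$. Lemma 4 and $m\mu_j=O(\delta)H$ therefore dispose of the auxiliary functions.

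Let $\sigma=S+Z\eta\chi(i,\cdot)^2$ be owned by $i\ne j$, and evaluate $d,\chi,D$ at $(i,j)$. We have $|S(x)|\lesssim d$ and $\sigma(x)\asymp D$, so
$$\Big|\frac Z{\sigma(x)}-\frac1D\Big|=\frac{|Zd-S(x)|}{\sigma(x)D}\lesssim\frac d{D^2}.\tag{9}$$
A move out of $x$ changes $\zeta$ by at most 1 and $\eta\zeta$ by $O(\tau\mu_j)$. Hence $|\dot\sigma(x)|\lesssim\mu_j(1+\chi)/D$. By (H1), $\mu_j(1+\chi)^2\lesssim D$. It follows that
$$\dot\sigma(x)^2\lesssim\mu_j/D,\qquad(1+\chi)|\dot\sigma(x)|\lesssim1.\tag{10}$$
The first assertion now follows from (H4).

For the second, expand
$$\chi(i,y)^2=\chi(i,j)^2+2\langle\zeta_y-\zeta_j,\zeta_j-\zeta_i\rangle+\chi(j,y)^2 .$$
The functions $S$ and the last term contribute $O(\sum n_i/D)$ to $\|E\|+|Z_F|$. The middle term contributes at most a constant times
$$\Big|\sum_\sigma c_\sigma Z\,\frac{\zeta_j-\zeta_i}{\sigma(x)}\Big| .$$
By (9) and (10), replacing $c_\sigma Z/\sigma(x)$ by $1/D$ changes each summand by $O(1/D+\chi d/D^2)$. Now apply (H4). □

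**Lemma 6 (Adjusting one site)** *Let $C_0$ be sufficiently large and then $\delta$ sufficiently small. Given a candidate and an active site $j$, keep the outer functions fixed. The functions owned by $j$ can be replaced so that (8) holds, (5) holds at the points $x$ of $j$, and (6) holds for the moves ending at these points. The replacement depends continuously on the candidate.*

**Proof:** In this proof only the constants in $O(\delta)$ terms may depend on $C_0$. Write $\mu=\mu_j$ and $w=w_j$, and collect the new functions in a vector $\boldsymbol\sigma$ with $M_j$ components.

*Step 1: the site and its successors.* For a list of triples close to the pattern of $j$, written as three vectors $v,u_0,u_1$, prescribe
$$\boldsymbol\sigma(j)=\mu\mathbf 1,\qquad\boldsymbol\sigma'(j)=\mu v,\qquad\boldsymbol\sigma'(j^e)=\mu u_e.\tag{11}$$
This determines $\boldsymbol\sigma$ on site $j$ and at the ends of its long moves. In $\alpha_e$ and $\lambda^e$, replace $t_e$ by the actual length of the short move. Then the vector with components $(1-\dot\sigma(x))/\sigma(x)$ is $\lambda^x/\mu$.

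Let $F_x$ be the function of Lemma 5 with $c_\sigma=1-\dot\sigma(x)$. The two sides of (5) differ by a constant if and only if
$$\lambda^x\cdot(\boldsymbol\sigma(y)-\mu\mathbf 1)=Y_x(y)\quad\text{for all }y,\tag{12}$$
where
$$Y_x=\frac{\gamma(j)}q\Big[Q_x(1-\dot\gamma(x))\frac{\gamma-\gamma(j)}{\gamma(x)}-F_x+F_x(j)\Big].$$
This function is admissible. By (H1), (H2) and Lemma 5,
$$Y_x=\gamma-\gamma(j)+E_x+Z_x\eta\chi(j,\cdot)^2,\qquad E_x(j)=0,\quad\|E_x\|+|Z_x|=O(\delta).\tag{13}$$
Note that $\eta\chi^2\lesssim d$ for sites joined by a move.

For the points $x$ and exits $j^e$ of the site, impose
$$\sum\lambda^xv=Y_x'(j)/\mu,\qquad\sum\lambda^xu_e=Y_x'(j^e)/\mu,\tag{14}$$
$$\sum_{\text{all }\sigma}\dot\sigma(x)^2-Q_x\dot\gamma(x)^2=wV_x,\tag{15}$$
together with (6) for the short moves. Here $V_x$ is the number belonging to the unperturbed pattern.

Each equation prescribes a different one of the moment sums (3). By (13), (H1)–(H3) and Lemma 5, each prescribed value is within $O(\delta)$ of its value for the pattern. Keep all other moment sums at their pattern values. By (R1) and the implicit function theorem, there is a solution within $O(\delta)$ of the pattern, depending continuously on the prescribed values.

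Equations (14) give (12) wherever (11) defines $\boldsymbol\sigma$. At the end $y$ of a long move, the components of $\boldsymbol\sigma(y)$ are $\asymp\tau\mu\asymp d(j,y)$.

*Step 2: the predecessors.* Let $P$ be the matrix with rows $\lambda^x$, where $x$ runs over the points of $j$, and let $Y=(Y_x)$. By (R2), the matrix $P$ with the row $\mathbf 1^T$ appended has a bounded right inverse. So does $P$; call it $P^+$. We use Moore–Penrose inverses, which are continuous here.

Also by (R2), for each $\vartheta\in[-1,\frac54]$ there is a probability vector $p_\vartheta$, with components $\gtrsim1$, that the unperturbed matrix maps to $\vartheta\mathbf 1$.

Consider a long or initial move $y\to j$. Put $\Lambda^*=\gamma(j)\Lambda/q$ and $\vartheta=(\gamma(y)-\gamma(j))/\Lambda^*$. By (H3), $\Lambda^*\asymp d(j,y)$ and $\vartheta\in[-1,\frac54]$. By (13) and Lemma 5, equations (12) and (6) take the form
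$$P(\boldsymbol\sigma(y)-\mu\mathbf 1)=\Lambda^*(\vartheta\mathbf 1+O(\delta)),\qquad\mathbf 1^T(\boldsymbol\sigma(y)-\mu\mathbf 1)=\Lambda^*(1+O(\delta)).$$
The right inverse supplies an exact solution $\boldsymbol\sigma(y)=\mu\mathbf 1+\Lambda^*(p_\vartheta+O(\delta))$. Its components are $\asymp d(j,y)$.

*Step 3: all other points.* The vector $\bar p=p_0-P^+Pp_0$ lies in the kernel of $P$ and has components $\asymp1$. Outside site $j$, put
$$G=\mu\mathbf 1+\big(C_1d(j,\cdot)+\eta\chi(j,\cdot)^2\big)\bar p+P^+Y .$$
This function satisfies (12). By (13), it is a function with bounded Lipschitz constant plus $(\bar p+O(\delta))\eta\chi(j,\cdot)^2$. For a large constant $C_1$, its components are $\asymp D(j,\cdot)$.

Call $y_0$ *special* if it lies outside site $j$ and received a value $\boldsymbol\sigma^*(y_0)$ in Step 1 or 2. Define
$$\Gamma_{y_0}=\max\Big\{0,\ 1-\frac{d(y_0,\cdot)}{\varepsilon\,d(j,y_0)}\Big\}.$$
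These functions are constant on sites. By (H3), for a small constant $\varepsilon$ their supports are disjoint and avoid $j$. Outside site $j$, set
$$\boldsymbol\sigma=G+\sum_{y_0\text{ special}}\Gamma_{y_0}\,\big(\boldsymbol\sigma^*(y_0)-G(y_0)\big).$$
The corrections lie in the kernel of $P$, so (12) holds everywhere. The function $\boldsymbol\sigma$ is admissible and takes the required special values. The corrections have Lipschitz constant $O(1/\varepsilon)$.

It remains to check the lower bound in (8) on the support of $\Gamma=\Gamma_{y_0}$. There,
$$\boldsymbol\sigma(y)=\big[(1-\Gamma(y))G(y_0)+\Gamma(y)\boldsymbol\sigma^*(y_0)\big]+\big[G(y)-G(y_0)\big].$$
The first bracket is $\gtrsim d(j,y_0)$. The Lipschitz part of the second is $(O(\varepsilon)+O(\delta))d(j,y_0)$. If $\chi(j,y)\le2$, its quadratic part is $O(\varepsilon)d(j,y_0)$. Otherwise that part is $\gtrsim\eta\chi(j,y)^2$, because $\chi(j,y_0)\le1$. Thus $\boldsymbol\sigma(y)\gtrsim D(j,y)$ for small $\varepsilon$.

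For small $\delta$, all bounds obtained are independent of $C_0$. We choose $C_0$ to exceed them, and (8) follows.

*Step 4: the constant in (5).* The two sides of (5) differ by a constant. Taking their increments along a move out of $x$ gives, at $x$,
$$\sum(1-\dot\sigma)\dot\sigma=Q_x(1-\dot\gamma)\dot\gamma .$$
With (15), this yields $\sum\dot\sigma=Q_x\dot\gamma+wV_x$, which is (5) at $y=x$. So the constant is zero. □

**Lemma 7 (Realizing a track)** *Suppose that (H1)–(H5) hold, with $\delta$ sufficiently small in terms of their implied constants. Then there are $\nu$ nonnegative admissible functions, positive at $\omega$ and at all active points, that satisfy (5)–(7).*

**Proof:** Complete a candidate by Lemma 4, and apply Lemma 6 at all active sites simultaneously. This defines a continuous map from the set of candidates to itself. By Brouwer's theorem it has a fixed point, and the completion of that point satisfies all the equations. □

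## 4 A counter driven by the line search

Let $K$ be a large integer and $\delta=1/K$. All implied constants in this section are absolute and independent of $K$. Let $K\le L\le n$, and put
$$r=\lceil2\ln q/\ln n\rceil\ge3,\qquad W=Kr .$$
Until Theorem 1 we assume that $n\ge W^{18}$. Define
$$B=\lfloor q^{1/r}/W^5\rfloor,\qquad L'=\lceil L/W^6\rceil,\qquad T_p=W^3(W^2B)^p,\qquad\Delta_p=WT_p/q .$$
Since $n^{1/3}\le q^{1/r}\le n^{1/2}$, we have
$$W\le\lfloor n^{1/18}\rfloor\le B\le\sqrt n,\qquad\Delta_r\le W^{-5}.\tag{16}$$

**The counter.** There are digits with indices $0,\dots,r$, all initially zero, and a speaker $\pi$, initially 0. In each *round* the speaker announces a bit $e$. The bit is 1 if $\pi<r$ and digit $\pi$ equals $B-1$, and it is 0 otherwise. Digit $\pi$ then increases by one.

- If $e=1$, the next speaker is $\pi+1$.
- If $e=0$, the digits below $\pi$, which all equal $B$, are reset to zero, and the next speaker is 0.

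We stop when digit $r$ reaches $L'$. By then, $L'B^r$ rounds have had speaker 0.

**Sites and moves.** Digit $p$ has its own track. It has a *home* site $(a,\pi)$ for each pair of digit value and speaker that occurs at the start of a round. It has two *transit* sites for each triple $(a,\pi,e)$ that occurs. The sites with first index $a$ form *station* $a$.

In a round, the track goes from its home through the two transit sites to its next home, which is determined by $(a,\pi,e)$. Each of these three passages is a short move to exit $e$ followed by a long move. All tracks move simultaneously, so a round has six *steps*.

A site with $\pi=p$ has the speaker pattern for $e$ and weight $W$; here $a$ determines $e$. The other sites have the listener pattern and weight 1. The first site $j_1$ is $(0,0)$.

Besides the sites $\omega$, there are the following passive sites.

- In track $r$, the final home $(L',0)$ and an extra site $*$. They own no functions.
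- In track 0, one *guard* site for each integer $a\notin[0,B]$ with $-\lceil\sqrt B\rceil\le a\le B+\lceil\sqrt B\rceil$. It forms station $a$, and owns as many functions as each of the stations $0,\dots,B-2$.

Every station owns $O(W)$ functions.

**Gaps and lengths.** In track $p$, put $\gamma=\exp(-3a\Delta_p)$ at the homes and guards of station $a$. At transit entries, interpolate geometrically between the two homes. Put $\gamma(*)=0$ and $\gamma(\omega)=1+H_p$, where
$$H_p=W^{-2}\quad(p<r),\qquad H_r=K .$$

For a given step, let $\rho_p$ be the factor by which $\gamma$ changes in track $p$, and let $\kappa_p=\rho_0\cdots\rho_{p-1}$, with $\kappa_0=1$. The move in track $p$ gets the length
$$\tau_p=\theta/\kappa_p-1,\qquad\theta=\begin{cases}1+t_e&\text{in a short step,}\\1+T_\pi/|f_e|&\text{in a long step,}\end{cases}\tag{17}$$
where $f_e$ belongs to the speaker pattern.

In a short step, set $\rho_p=1+\tau_pwf_o/q$, using the weight and pattern of the current site of track $p$. This is a recursion in $p$. It defines $\gamma$ at the exits and makes $\gamma$ admissible. The factors $\rho_p$ of the long steps are then determined.

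**Distances.** For $j\ne k$, put $d(j,k)=|\gamma(j)-\gamma(k)|+\beta_j+\beta_k$, with $\beta$ as follows.

| Site | home | transit | guard | $\omega$ | $*$ |
|---|---|---|---|---|---|
| $\beta_j$ | $T_0\gamma(j)/q$ | $w_jT_\pi\gamma(j)/q$ | $\Delta_0$ | $H_p$ | $1$ |

For $p\ge1$, take $\zeta=0$ and $\eta=1$. In track 0, take $\eta=\Delta_0$ and place station $a$ at
$$\zeta=\frac B{2\boldsymbol\pi}\Big(\cos\frac{2\boldsymbol\pi a}B,\ \sin\frac{2\boldsymbol\pi a}B\Big),\qquad\boldsymbol\pi=3.14\ldots,$$
with $\omega$ at the position of station 0.

**Remaining data.** Put $m_p=\lfloor n/W^4\rfloor$ for $p<r$, and $m_r=Wm_0$. Track $p$ owns $O(W(B+L'))=O(\delta)m_p$ functions. The total numbers $\nu_p$ of functions therefore satisfy
$$\sum_p\nu_p\lesssim Wm_0\le n/W^3.\tag{18}$$

In each step, let $w^{(p)}$ and $V^{(p)}$ belong to the current point $x$ of track $p$. Set $Q_x=Q^{(p+1)}$, where
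$$Q^{(r+1)}=q-1,\qquad Q^{(p)}=Q^{(p+1)}-\nu_p+w^{(p)}V^{(p)}.\tag{19}$$

For listeners, put $\Lambda_p=-t_e\sum v/\alpha_e$ in short steps and $\Lambda_p=T_\pi$ in long steps. In the initial step, where all tracks make their initial move, put $\Lambda_p=qH_p$ for $p<r$. In each step, the one remaining $\Lambda_p$ is defined by
$$\sum_{p=0}^r\Big[\frac{\Lambda_p}{\kappa_p}+\nu_p\Big(\frac1{\kappa_p}-1\Big)\Big]=(q-1)\Big(\frac1{\kappa_{r+1}}-1\Big).\tag{20}$$

Finally, using the factors $\rho_p=1/(1+H_p)$ of the initial step, put
$$N_p=1+\sum_{p'>p}\nu_{p'},\qquad U_r=5m_r^2,\qquad U_{p-1}=\rho_{p-1}\big(U_p+\nu_p+N_p(1-\rho_p)\big).\tag{21}$$

These definitions agree whenever a point or move is revisited. Indeed, $\rho_p,\tau_p,\Lambda_p$ and $Q^{(p)}$ depend only on $\pi$, on $e$, and on whether the step is short or long. A move determines all three. A listener's home entry does not determine $e$, but there $Q_x$ is independent of $e$, because the two speaker patterns have the same $V_o$.

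**Lemma 8** *Every track satisfies (H1)–(H5).*

**Proof:** *Short steps.* Induction on $p$ gives $\kappa_p=1+O(W/q)$ and $\tau_p=t_e+O(W/q)$. By definition, $q\dot\gamma/w=f_o$ at entries. The right side of (20) is $-t_eWf_o+O(r)$, with $f_o$ from the speaker pattern. By (18), the terms on the left other than $\Lambda_\pi/\kappa_\pi$ total $O(r)$. Thus
$$\Lambda_\pi/W=-t_ef_o+O(\delta)=-t_e\sum v/\alpha_e+O(\delta).$$

*Long steps.* A reset contributes $B\Delta_p=\Delta_{p+1}/W^2$ to $\ln\rho_p$. Hence
$$\ln\rho_\pi=-(1+O(\delta))\Delta_\pi,\qquad\sum_{p\ne\pi}|\ln\rho_p|\lesssim\frac rq+\frac{\Delta_\pi}{W^2}=O(\delta)\frac{T_\pi}q .$$
It follows that $\tau_p=(1+O(\delta))T_\pi/|f_e|$. So $q\dot\gamma/w$ equals $f_e+O(\delta)$ for the speaker and $O(\delta)$ for a listener. Also $Q_x/q=1+O(\delta)$ at all active points, by (18) and (19). This proves (H2).

Equation (20) gives $\Lambda_\pi=(1+O(\delta))WT_\pi$. The ratio $q(1/\rho_p-1)/\Lambda_p$ is therefore $1+O(\delta)$ for the speaker and $O(\delta)$ for a listener. Every long move has a transit site at one end at least. A long move from site $j$ to site $k$ thus has $d(j,k)\asymp w_jT_\pi\gamma(j)/q$. These are the estimates that (H3) requires of long moves.

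*Initial step.* Here $\kappa_p=1-O(r/W^2)$ for $p\le r$, and (20) gives $\Lambda_r=(1+O(\delta))qK$. So $\Lambda_p=(1+O(\delta))qH_p$ in every track, as (H3) requires.

*Separation.* Each neighbor $k$ of a home $j$ is a transit site or $\omega$, and $\beta_k\asymp d(j,k)$. A transit site has two neighbors at comparable distances, and one of them is a transit site whose $\beta$ is of that size. Different moves lead to different neighbors. Neighbors lie in equal or consecutive stations, or in stations $B$ and 0, or are $\omega$ and $j_1$. Hence they have $\chi\le1$. This completes (H3).

*Condition (H1).* We have $\mu_j\le\beta_j/W^2$, and $\gamma$ varies by $O(\mu_j)$ within site $j$. If the stations of $i$ and $j$ differ by $s\ge1$, then
$$d(i,j)\gtrsim\gamma(j)\min\{1,s\Delta_p\}.\tag{22}$$
When a transit site of a reset is involved, this follows from its value of $\beta$. Otherwise it follows from the values of $\gamma$. In track 0, (22) gives $\|\zeta\|\lesssim1/\eta$. The rest of (H1) is immediate.

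*Condition (H5).* Away from $\omega$, we have $D\lesssim\Delta_r=O(\delta)H_p$ for $p<r$, and $D\lesssim1=\delta H_r$ for $p=r$. Also $m_p\mu_j/H_p\lesssim1/W$.

For $p<r$, (18) gives $N_pH_p\lesssim m_0/W$, while $N_r=1$. Recursion (21) gives $U_p=(5+O(\delta))W^2m_0^2$ for all $p$. Multiplication by $H_p/(1+H_p)$ yields $(5+O(\delta))m_p^2$. The other parts of (H5) follow from the definitions and (16).

*Condition (H4) for $p\ge1$.* Only $\sum n_i/d$ is present. Treating the station of $j$ separately and using (22) for the others, we get
$$\mu_j\sum_{i\ne j}\frac{n_i}{d(i,j)}\lesssim\frac{W^2}{T_0}+\frac{W^2(B+L')}q+\frac{W\ln n}{T_p}=O(\delta).$$
Here $T_p\ge W^5B$, and $\ln n\lesssim B$ by (16).

*Condition (H4) for $p=0$.* Since $\mu_j/\eta\lesssim W^{-3}$, it suffices to bound the left side of (H4) by $O(W^2/\eta)$.

Let $j$ lie in station $a$. Always $d\gtrsim\eta/W$, and either $\chi=0$ or $\chi\gtrsim1$. So a single station contributes $O(W^2/\eta)$, and we may set aside stations $a$, $B-1$ and $B$.

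The remaining stations all own the same number $O(W)$ of functions. For a site of station $a+s$ among them,
$$\chi=\chi_s\asymp\operatorname{dist}(s,B\mathbb Z),\qquad d\asymp\eta|s|+\beta_j .$$
Each value of $\operatorname{dist}(s,B\mathbb Z)$ occurs $O(1)$ times. Moreover, either $\beta_j\lesssim\eta$ or $\beta_j\ge B\eta$.

Call $s$ *near* if $\beta_j<B\eta$ and $0<|s|\le\lceil\sqrt B\rceil$. Put $\bar B=\max\{B,\beta_j/\eta\}$ and
$$D_s=\eta\chi_s^2\ \text{ for near }s,\qquad D_s=\eta(\bar B+\chi_s^2)\ \text{ otherwise.}$$
Then $D\asymp D_s$. The only case that needs comment is when $\beta_j\lesssim\eta$ and $s$ is not near. In that case $\chi_s^2\gtrsim B$ if $|s|\le B/2$, and $d\asymp\eta B$ if $|s|>B/2$.

The quantity $d+|D-D_s|$ is $O(\eta|s|)$ for near $s$, and $O(\eta\bar B)$ otherwise. Therefore
$$\sum_s\Big(\frac1{D_s}+\frac{\chi_s(d+|D-D_s|)}{D_s^2}\Big)\lesssim\frac1\eta\Big(\sum_{t\ge1}\frac1{t^2}+\sum_{t\ge1}\frac{t\bar B}{(\bar B+t^2)^2}\Big)\lesssim\frac1\eta .$$
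This bounds the first sum in (H4), and allows us to replace $D$ by $D_s$ in the second.

It remains to show that $|\sum_s(\zeta_a-\zeta_{a+s})/D_s|\lesssim1/\eta$, where $\zeta_a$ is the position of station $a$. Restoring the omitted stations changes this sum by $O(1/\eta)$. On our circle,
$$|2\zeta_a-\zeta_{a+s}-\zeta_{a-s}|=2\boldsymbol\pi\chi_s^2/B .$$
So two terms with opposite offsets modulo $B$ and equal denominators total $O(1/(\eta B))$. Thanks to the guards, the near offsets pair off in this way. The other offsets form a complete residue system modulo $B$, up to $O(\sqrt B)$ missing or repeated terms. A complete system pairs off likewise, apart from at most two terms. Each exceptional term is at most $1/(\eta\sqrt B)$ in length. The bound follows. □

We now fix $K$ large enough for Lemma 7 to apply, and join the tracks.

**Lemma 9** *There is a program $(D)$ with $n$ constraints on which the method, started at the analytic center, needs at least $L'B^r$ iterations to reach $g\le2^{-L}g(x^0)$. At least $n/2$ of its constraints have the form $0^Tx\le1$.*

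**Proof:** Take the functions of Lemma 7 in each track. For a tuple $y=(y_0,\dots,y_r)$ of points, one from each track, put
$$G_p(y)=\prod_{p'<p}\gamma(y_{p'}).$$
Define $s(y)\in\mathbb R^n$ to have the following coordinates:

- $G_p(y)\sigma(y_p)$, for every $p$ and every function $\sigma$ of track $p$;
- one coordinate $g(y)=G_{r+1}(y)$;
- the value 1 in all remaining places.

By (18), at least $n/2$ places remain.

Parametrize the affine hull of all the vectors $s(y)$ injectively as $c-A^Tx$. Let $(D)$ be the problem of minimizing the coordinate $g$ over the nonnegative part of this hull. Tuples with $y_r=*$ are feasible and have $g=0$, so $g$ is the optimality gap. Any affine identity satisfied by all the vectors $s(y)$ holds on the whole hull.

Let $x^0$ correspond to $(\omega,\dots,\omega)$, and let $x^1,x^2,\dots$ correspond to the tuples after the successive steps. Discard the last tuple, which contains a passive point. All the remaining points are interior. Consecutive points are distinct, since (5) and $V_x>0$ exclude a move on which every $\sigma$ and $\gamma$ are constant.

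For a step from the tuple $\hat y$, write $X_p=G_p(\cdot)/G_p(\hat y)$. Thus $X_0=1$ and $X_{r+1}=g/g(\hat y)$.

*The center.* By the first identity of (7), track $p$ contributes
$$(\nu_p+N_p)X_p-N_pX_{p+1}$$
to $\sum_is_i/s_i(x^0)$. These terms telescope, and the coordinate $g$ cancels the last one. So the sum is constant. Hence the feasible region is bounded, and $x^0$ is its analytic center.

*The first direction.* By the second identity of (7) and by (21), track $p\ge1$ contributes
$$\kappa_{p-1}U_{p-1}X_p-\kappa_pU_pX_{p+1}$$
to $\sum_iR_is_i/s_i(x^0)$. Track 0 contributes a constant minus $U_0X_1$. The whole sum is therefore a constant plus a multiple of $g$. Since $\sum_is_i/s_i(x^0)$ is constant, (1) holds for a suitable $\theta$.

*The later directions.* Take $\theta$ from (17). For a coordinate of track $p$,
$$\theta-R_i=(\theta-\kappa_p)(1-\dot\sigma),\qquad\theta-\kappa_{p+1}=(\theta-\kappa_p)(1-\dot\gamma).$$
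By (5) and (19), track $p$ contributes
$$Q^{(p+1)}(\theta-\kappa_{p+1})X_{p+1}-Q^{(p)}(\theta-\kappa_p)X_p$$
to the sum in (1). These terms telescope too. Together with the other coordinates they give $q(\theta-\kappa_{r+1})X_{r+1}$ plus a constant. This is (1).

*The line searches.* By (6), track $p$ contributes $\Lambda_p/\kappa_p+\nu_p(1/\kappa_p-1)$ to the left side of (2). So (2) is exactly (20).

By Lemma 2, the points $x^k$ are the iterates of the method. There are at least $L'B^r$ of them. At each one,
$$\frac{g(x^k)}{g(x^0)}\gtrsim\big(1-O(W^{-2})\big)^r\,\frac{\exp(-3L'\Delta_r)}{1+K}\gtrsim\frac{2^{-L/2}}K .$$
Since $L\ge K$ and $K$ is large, the ratio exceeds $2^{-L}$. □

The zero vectors $a_i$ are only a convenience. They may be replaced by sufficiently small nonzero vectors with sum zero. This preserves the feasible region and its analytic center, and the finitely many iterates considered vary continuously.

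**Theorem 1** *There is an absolute constant $K$ with the following property. Let $l\ge2$, $K\le L\le n$, $q=n+l$ and $r=\lceil2\ln q/\ln n\rceil$. Then*
$$\frac{qL}{(Kr)^{18r}}\le\mathcal N(n,l,L)\le\lceil20qL\rceil .$$

**Proof:** The upper bound is Lemma 1. If $n\ge W^{18}$, Lemma 9 gives
$$\mathcal N\ge L'B^r\ge\frac{qL}{W^6(2W^5)^r}\ge\frac{qL}{W^{8r}} .$$
If $n<W^{18}$, then $W^{18r}>n^r\ge q^2\ge qL$, and the claim follows from $\mathcal N\ge1$. □

**Corollary 1** *Let $l\ge2$ and $K\le L\le n$.*

1. *If $l\le n^k$, then $\mathcal N(n,l,L)=\Theta((n+l)L)$, with constants depending only on $k$.*
2. *If $n\to\infty$ and $\ln l\le n^{o(1)}$, then $\mathcal N(n,l,L)=(n+l)^{1-o(1)}L$.*
3. *If $l=\exp(n^{1/200})$ and $n$ is large, then $\mathcal N(n,l,L)\ge\sqrt l$.*

**Proof:** In the first case $r$ is bounded. In general $r\le3\ln q/\ln n$, so
$$(Kr)^{18r}\le q^{54\ln(Kr)/\ln n}.$$
The exponent tends to zero in the second case, and is eventually below $1/2$ in the third. □

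## 5 The primal–dual variant

Algorithm 2 of [12] uses $l=\sqrt{n+3}$ and replaces $z^*$ in $\phi$ by an upper bound $z$. Let $h^2=\nabla\phi^T\nabla^2\Phi^{-1}\nabla\Phi$. If $h\ge1/3$, the algorithm makes an Iri–Imai step. Otherwise it lowers $z$. We use three facts from [12].

**(a)** If $z=z^*$, then $h^2\ge1/2$ (Lemma 8 there).

**(b)** Suppose that $z^0=c^T\lambda^0$, where $A\lambda^0=b$ and $\lambda^0>0$. Then every bound $z$ has such a representation $z=c^T\lambda$, and each iteration lowers
$$\psi=q\ln(z-b^Tx)-\sum_i\ln(\lambda_is_i)$$
by a positive absolute constant. Also $\psi\ge l\ln(z-b^Tx)+n\ln n$ (Lemmas 7 and 13 and inequality (12) there).

**(c)** An update replaces $z$ by $z'=c^T\lambda'$, where $A\lambda'=b$ and $\lambda'>0$. For some $t>0$, we have $z-z'=(l-(l-1)h^2)t$, and $\lambda_i'=(1-h^2)t$ for each constraint $0^Tx\le1$ (equations (14) and (17) and Lemmas 10 and 11 there).

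**Theorem 2** *Let $n$ be sufficiently large, $K\le L\le n$ and $l=\sqrt{n+3}$. Run the primal–dual algorithm on the program of Lemma 9, from $x^0$, until $z-b^Tx\le2^{-L}g(x^0)$. With $z^0=z^*+ng(x^0)$, it takes $\Theta(\sqrt n(L+\ln n))$ iterations. With $z^0=z^*$, it takes $\Omega(nL)$ iterations.*

**Proof:** For large $n$ we have $r=3$ and $n\ge W^{18}$, so Lemma 9 applies and $L'B^r\gtrsim nL$, with $K$ now fixed. If $z^0=z^*$, then by (a) no update occurs, and the iterates are those of Lemma 9.

Now let $z^0=z^*+ng(x^0)$. Let $\lambda^*$ be an optimal primal solution, and put
$$\lambda_i^0=\lambda_i^*+g(x^0)/s_i(x^0).$$
Since $x^0$ is the analytic center, $A\lambda^0=b$ and $c^T\lambda^0=z^0$. Every product $\lambda_i^0s_i(x^0)$ is at least $g(x^0)$. So initially
$$\psi\le l\ln\big((n+1)g(x^0)\big)+n\ln n+1,$$
and (b) gives the upper bound.

For the lower bound, consider an update. Setting $\lambda_i'=0$ for the constraints $0^Tx\le1$ preserves primal feasibility. By (c) and weak duality, $z'-z^*\ge\frac n2\cdot\frac89t$. Hence
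$$z-z^*\le\Big(1+\frac{9l}{4n}\Big)(z'-z^*).$$
Termination requires $z-z^*$ to fall by a factor of at least $n2^L$. This takes $\Omega(\sqrt n(L+\ln n))$ updates. □

## 6 Conclusions

Read as bounds on the work needed for $L$ bits of accuracy, both theorems of [12] have the right order. For the original method we have shown this for polynomially bounded $l$ and $K\le L\le n$. For the variant we have shown it for large $n$ and $\ln n\le L\le n$. In the latter range, the factor $\sqrt n$ between the two methods is attained on a single program. On that program, the variant loses its advantage when it is given the optimal value.

The results have limits. The programs come from a fixed point theorem, their dimension is not fixed, and most of their constraints are redundant. We have no bound on their encoding length, and we do not claim that the slow trajectories survive rounding errors. We leave open whether $\Omega(nL)$ holds with $L$ the input length, what happens for $L$ much larger than $n$, and how much of the factor $(Kr)^{18r}$ is necessary.

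## References

[1] Allamigeon, X., Benchimol, P., Gaubert, S. and Joswig, M., *Log-barrier interior point methods are not strongly polynomial*, SIAM Journal on Applied Algebra and Geometry 2, 2018; arXiv:1708.01544.

[2] Allamigeon, X., Gaubert, S. and Vandame, N., *No self-concordant barrier interior point method is strongly polynomial*, STOC 2022; arXiv:2201.02186.

[3] Anstreicher, K.M., *On the performance of Karmarkar's algorithm over a sequence of iterations*, SIAM Journal on Optimization 1, pp. 22–29, 1991.

[4] Avis, D. and Friedmann, O., *An exponential lower bound for Cunningham's rule*, Mathematical Programming 161, 2017; arXiv:1305.3944.

[5] Bertsimas, D. and Luo, X., *On the worst case complexity of potential reduction algorithms for linear programming*, Mathematical Programming 77, 1997.

[6] Cartis, C., Gould, N.I.M. and Toint, Ph.L., *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM Journal on Optimization 20, 2010.

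[7] Deza, A., Nematollahi, E. and Terlaky, T., *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Mathematical Programming 113, 2008.

[8] Iri, M., *A proof of the polynomiality of the Iri–Imai method*, Journal of Complexity 9, 1993.

[9] Iri, M. and Imai, H., *A multiplicative barrier function method for linear programming*, Algorithmica 1, pp. 455–482, 1986.

[10] Mascarenhas, W.F., *The BFGS method with exact line searches fails for non-convex objective functions*, Mathematical Programming 99, 2004.

[11] Powell, M.J.D., *On the number of iterations of Karmarkar's algorithm for linear programming*, Mathematical Programming 62, 1993.

[12] Sturm, J.F. and Zhang, S., *New complexity results for the Iri–Imai method*, Annals of Operations Research 62, 1996. Statement and equation numbers refer to the version of June 1993.

[13] Todd, M.J. and Ye, Y., *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Annals of Operations Research 62, 1996.
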